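# A short proof of the chi-squared limit for a goodness-of-fit test in the errors-in-variables model $AX=B$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kukush and Tsaregorodtsev proposed a goodness-of-fit test for the functional errors-in-variables model $AX\approx B$, based on total least squares residuals, and proved that it is asymptotically chi-squared under the null hypothesis. We give a short proof of their theorem under weaker moment conditions. The proof uses no prior result on the estimator, and the only limit theorem it quotes is Lindeberg's. The same argument yields the power under local alternatives, where the published statement needs a correction.

## 1 Introduction

Let both matrices of an overdetermined system $AX\approx B$ be measured with uncorrelated errors of a common unknown variance. The usual estimator of $X$ is then the total least squares (TLS) estimator $\hat X$, and its residuals can be used to check whether a linear relation holds at all.

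In [3, 4], $\hat X$ is described through eigenvectors of the Gram matrix of the data. Its consistency, as the number $m$ of rows grows, is the subject of [3, 9, 12], and its asymptotic normality is obtained in [3, 7]. Goodness-of-fit tests are given in [1, 5] for polynomial errors-in-variables models, and in [6] for the model $AX\approx B$ with a known covariance structure of the errors in $A$.

In [8], Kukush and Tsaregorodtsev normalize the mean TLS residual by a sandwich-type covariance estimator. Their main result, Theorem 14, states that the resulting statistic has a chi-squared limit. The proof draws on the strong consistency theorem of [12] and on the theory of [7], which involves matrix derivatives, a Taylor expansion of the estimating function, and a central limit theorem for five random matrices. The sandwich estimator is then treated summand by summand, and the limit covariance is shown to be nonsingular by a separate estimate.

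We replace this chain by three steps.

1. The subspace fitted by TLS is invariant under the sample moment matrix. This gives an exact formula for the estimation error, with no differentiation.
2. Both the mean residual and the sandwich estimator reduce to averages involving one sequence $y_i$ of independent vectors. Each $y_i$ is the true residual times a scalar.
3. One Lindeberg bound gives the limits of both averages. The limit covariance comes out in a form that is visibly positive definite.

The two Lyapunov-type conditions of [8] are not needed.

The tools are classical. The eigenspace approach in step 1 is that of Gleser [3], and Lemma 2(a) is an exact form of the known linearization of $\hat X$; see [3, 7] and, for a scalar response, formula (19) in [10]. The link between asymptotic normality and the stability of sums of squares, used in step 3, goes back to Raikov [11]. We prove what we need from both. Our contribution is the reduction in step 2 and the short complete proof to which it leads.

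Section 2 sets up the model and states the formula for the estimation error. Section 3 contains the main theorem. Section 4, which the main theorem does not use, treats local alternatives. Section 5 is a summary, and all proofs are collected in the Appendix.

Vectors are columns, $\|\cdot\|$ is the Frobenius norm, and $\mathrm I_p$ is the $p\times p$ identity matrix. The expectation $\mathsf E$ applies to the whole product after it. A bar denotes an average over $i=1,\dots,m$, as in $\overline{cc^\top}=m^{-1}\sum_i c_ic_i^\top$. Limits are taken as $m\to\infty$, and $\xrightarrow{\rm P}$, $\xrightarrow{\rm d}$, $o_p$, $O_p$ have their usual meaning. We write $\mathit{const}$ for constants independent of $i$ and $m$. A statistic that is defined with probability tending to one is given an arbitrary fixed value elsewhere.

## 2 Observation model and total least squares estimator

### 2.1 The TLS problem

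The rows $a_i^\top$ of $A\in\mathbb R^{m\times n}$ and $b_i^\top$ of $B\in\mathbb R^{m\times d}$ follow the model
$$
a_i=a_i^0+\tilde a_i,\qquad b_i=X^{0\top}a_i^0+\tilde b_i,\qquad i=1,\dots,m. \tag{2.1}
$$
The vectors $a_1^0,a_2^0,\dots$ and the matrix $X^0\in\mathbb R^{n\times d}$ are nonrandom and unknown. Put $c_i=[a_i^\top\ b_i^\top]^\top$ and $\tilde c_i=[\tilde a_i^\top\ \tilde b_i^\top]^\top$. The basic assumption is the following.

(i) The errors $\tilde c_i$ are i.i.d., $\mathsf E\tilde c_1=0$, and $\mathbf{cov}(\tilde c_1)=\sigma^2\mathrm I_{n+d}$ for some unknown $\sigma>0$.

The TLS problem is to
$$
\text{minimize }\ \|\Delta A\|^2+\|\Delta B\|^2\quad\text{subject to }\ (A-\Delta A)X=B-\Delta B \tag{2.2}
$$
over $X$, $\Delta A$, and $\Delta B$. The estimator $\hat X$ is a measurable choice of an optimal $X$, with $\hat X=\infty$ if the minimum is not attained.

For $X\in\mathbb R^{n\times d}$, set
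$$
P_X=\begin{bmatrix}\mathrm I_n\\ X^\top\end{bmatrix},\qquad R_X=\begin{bmatrix}-X^\top&\mathrm I_d\end{bmatrix}.
$$
The graph of the map $a\mapsto X^\top a$ is both the range of $P_X$ and the kernel of $R_X$. We write $P,R$ for these matrices at $X=X^0$, and $\hat P,\hat R$ at $X=\hat X$. Then
$$
c_i=Pa_i^0+\tilde c_i,\qquad RP=0,\qquad R\hat P=(\hat X-X^0)^\top. \tag{2.3}
$$

### 2.2 The sample moment matrix

We study the estimator through the matrix
$$
M=\overline{cc^\top}-\sigma^2\mathrm I_{n+d},
$$
whose behavior is controlled by two more conditions.

(ii) $\mathsf E\|\tilde c_1\|^4<\infty$.

(iii) $\overline{a^0a^{0\top}}$ tends to a positive definite matrix $V_A$.

**Lemma 1.** *In model (2.1), conditions (i)–(iii) imply*
$$
M\xrightarrow{\rm P}PV_AP^\top,\qquad RM=O_p(m^{-1/2}). \tag{2.4}
$$

### 2.3 An exact formula for the estimation error

The nuisance parameters are estimated by
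$$
\hat\sigma^2=\frac1d\operatorname{tr}\bigl[\hat R\,\overline{cc^\top}\hat R^\top(\hat R\hat R^\top)^{-1}\bigr],\qquad \hat V_A=\overline{aa^\top}-\hat\sigma^2\mathrm I_n .
$$
These are estimators (2.17) and (2.18) of [8], the first written in block form. The next lemma requires nothing of the data except (2.4).

**Lemma 2.** *Let (2.4) hold with a positive definite $V_A$.*

(a) *With probability tending to one, problem (2.2) has a unique solution, and*
$$
(\hat X-X^0)^\top=RMH_m,\qquad\text{where }\ H_m\xrightarrow{\rm P}H:=P(P^\top P)^{-1}V_A^{-1}. \tag{2.5}
$$
*In particular, $\hat X-X^0=O_p(m^{-1/2})$.*

(b) *$\hat\sigma^2\xrightarrow{\rm P}\sigma^2$ and $\hat V_A\xrightarrow{\rm P}V_A$.*

## 3 The goodness-of-fit test

The null hypothesis $\mathbf H_0$ says that (2.1) holds for some $X^0$. The test of [8] is built from the mean residual and the TLS estimating function,
$$
T_m^0=\bar b-\hat X^\top\bar a,\qquad
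s(a,b;X)=\bigl[a-X(\mathrm I_d+X^\top X)^{-1}(X^\top a-b)\bigr](X^\top a-b)^\top .
$$
The covariance matrix of $\sqrt m\,T_m^0$ is estimated by
$$
\hat\Sigma_T=\hat\sigma^2\bigl(1-2\bar a^\top\hat V_A^{-1}\bar a\bigr)(\mathrm I_d+\hat X^\top\hat X)+\overline{\hat y\hat y^\top},\qquad
\hat y_i=s^\top(a_i,b_i;\hat X)\hat V_A^{-1}\bar a. \tag{3.1}
$$
Here $\overline{\hat y\hat y^\top}$ is the sandwich estimator, denoted by $\hat S(\hat\mu_a)$ in [8]. When $\hat\Sigma_T$ is positive definite, the test statistic is
$$
T_m^2=m\,\bigl\|\hat\Sigma_T^{-1/2}T_m^0\bigr\|^2 .
$$

The true inputs must have a limiting mean and a nondegenerate spread around it.

(iv) $\overline{a^0}\to\mu_a$, and $V_A-\mu_a\mu_a^\top$ is positive definite.

Put $h=H\mu_a$. By the definition of $H$,
$$
Rh=0,\qquad P^\top h=V_A^{-1}\mu_a. \tag{3.2}
$$
Define the true residuals $e_i$ and their scalar multiples $y_i$ by
$$
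e_i=Rc_i=R\tilde c_i,\qquad y_i=e_i\,(c_i^\top h).
$$

**Lemma 3.** *Under $\mathbf H_0$ and conditions (i)–(iv):*

(a) $\sqrt m\,T_m^0=\sqrt m\,(\bar e-\bar y)+o_p(1)$;

(b) $\overline{\hat y\hat y^\top}=\overline{yy^\top}+o_p(1)$.

The last condition serves only to remove a cross term from the covariance matrices.

(v) All third moments of $\tilde c_1$, including the mixed ones, vanish.

Set
$$
\rho=\mu_a^\top V_A^{-1}\mu_a,\qquad \Omega=\sigma^2(\mathrm I_d+X^{0\top}X^0),\qquad K=\mathbf{cov}\bigl(e_1(\tilde c_1^\top h)\bigr).
$$

**Theorem 4.** *Let $\mathbf H_0$ and conditions (i)–(v) hold. Then the matrix $\Sigma_T=(1-\rho)\Omega+K$ is positive definite, and*
$$
\sqrt m\,T_m^0\xrightarrow{\rm d}N(0,\Sigma_T),\qquad \hat\Sigma_T\xrightarrow{\rm P}\Sigma_T,\qquad T_m^2\xrightarrow{\rm d}\chi_d^2 .
$$

Rejecting $\mathbf H_0$ when $T_m^2$ exceeds the upper $\alpha$-quantile of $\chi^2_d$ therefore gives a test of asymptotic level $\alpha$.

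**Remark 5.** Theorem 4 contains Theorem 14 of [8]. Our conditions (i) and (v) are conditions (i) and (vi) there, and our pair (iii), (iv) is equivalent to the pair (vii), (viii) there. In place of (ii), that theorem assumes that, for some $\delta>0$,
$$
\mathsf E\|\tilde c_1\|^{4+2\delta}<\infty\qquad\text{and}\qquad m^{-\delta/2}\,\overline{\|a^0\|^{2+\delta}}\to0. \tag{3.3}
$$

## 4 Power of the test

Fix a function $g:\mathbb R^n\to\mathbb R^d$ and put $g_i=g(a_i^0)$. The local alternatives of [8] are
$$
\mathbf H_{1,m}:\qquad a_i=a_i^0+\tilde a_i,\qquad b_i=X^{0\top}a_i^0+m^{-1/2}g_i+\tilde b_i .
$$
The perturbation is subject to two conditions, in which all limits are finite.

(vi) $\bar g\to\mu_g$ and $\overline{ga^{0\top}}\to V_g$.

(vii) $m^{-1/2}\,\overline{gg^\top}\to G$ and $\overline{\|a^0\|^2\|g\|^2}=o(m)$.

If $\overline{\|g\|^2}$ is bounded, then (vii) holds with $G=0$, because $\max_{i\le m}\|a_i^0\|^2=o(m)$ by (iii) and (A.1) below.

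Let $C_T=\mu_g-V_gV_A^{-1}\mu_a$, and let $h_b$ consist of the last $d$ coordinates of $h$. We write $\chi_d^2(\tau)$ for the law of $\|\zeta\|^2$, where $\zeta\sim N(v,\mathrm I_d)$ and $\|v\|=\tau$.

**Theorem 6.** *Under $\mathbf H_{1,m}$ and conditions (i)–(vii),*
$$
T_m^2\xrightarrow{\rm d}\chi_d^2(\tau),\qquad \tau=\bigl\|\Sigma_T^{-1/2}(C_T-Gh_b)\bigr\| .
$$

For $G=0$, this is the limit given in Theorem 18 of [8]. That theorem assumes (3.3), requires only $\overline{\|g\|^2}=o(m)$ in place of (vii), and has no term $Gh_b$. The following example shows that it fails in that generality.

**Example 7.** Take $n=d=1$, $X^0=1$, $\tilde c_i\sim N(0,\mathrm I_2)$, and $g(a)=a^7$. Let $a_i^0=k$ if $i=k^{10}$ for a positive integer $k$. At the remaining indices, let $a_i^0$ be $1$ for odd $i$ and $0$ for even $i$. For each $j\ge1$,
$$
\overline{(a^0)^j}=\frac12+o(1)+\frac{1+o(1)}{j+1}\,m^{(j-9)/10}.
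$$
The cases $j=1,2,7,8$ give $\mu_a=V_A=\mu_g=V_g=1/2$. The cases $j=14,16$ give (vii) with $G=1/15$, and $j=3$ gives (3.3) with $\delta=1$. Thus all hypotheses of [8, Theorem 18] hold, and since $C_T=0$, it predicts a central $\chi_1^2$ limit. However, $h_b=1/2$ and $\Sigma_T=2$, so the limit is $\chi_1^2(\tau)$ with $\tau=1/(30\sqrt2)$.

## 5 Conclusion

The chi-squared limit of the Kukush–Tsaregorodtsev statistic follows from the invariance of the fitted subspace, the relation $Rh=0$, and Lindeberg's theorem. Four moments of the errors and two empirical moments of the true inputs are enough. Under local alternatives, a perturbation with $\overline{\|g\|^2}$ of order $\sqrt m$ acts like extra error variance in $B$, and this can change the noncentrality parameter.

A natural next case is the element-wise weighted TLS estimator of [9]. In general it is not given by an eigenspace, so Lemma 2 would need a substitute.

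## Appendix

For numbers $p_i\ge0$ and $\beta>0$,
$$
\text{if }\ m^{-\beta}\sum_{i\le m}p_i\ \text{ has a finite limit, then }\ \max_{i\le m}p_i=o(m^\beta). \tag{A.1}
$$
Indeed, subtracting consecutive partial sums gives $p_m=o(m^\beta)$, and the bound on the maximum follows.

The only auxiliary lemma combines Lindeberg's theorem with a law of large numbers of Raikov's type.

**Lemma 8.** *Let $z_i$ be independent centered random vectors with $\overline{\mathbf{cov}(z)}\to\Sigma$. Suppose that $\|z_i\|^2\le p_i\eta_i$, where the $\eta_i$ are identically distributed and integrable, and the $p_i$ are positive numbers such that $\bar p$ has a finite limit. Then*
$$
\sqrt m\,\bar z\xrightarrow{\rm d}N(0,\Sigma),\qquad \overline{zz^\top}\xrightarrow{\rm P}\Sigma .
$$

**Proof.** For each $\varepsilon>0$, (A.1) gives
$$
L_m:=\frac1m\sum_{i=1}^m\mathsf E\|z_i\|^2\mathbf 1\{\|z_i\|^2>\varepsilon m\}
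\le\bar p\;\mathsf E\,\eta_1\mathbf 1\Bigl\{\eta_1>\frac{\varepsilon m}{\max_{i\le m}p_i}\Bigr\}\to0 .
$$
This and $\overline{\mathbf{cov}(z)}\to\Sigma$ are the hypotheses of Lindeberg's theorem [13, Proposition 2.27], whose conclusion is the first claim.

Now split $z_iz_i^\top$ into its parts on the event $\{\|z_i\|^2\le\varepsilon m\}$ and on the complement. By independence, the centered average of the first parts has mean square norm at most $m^{-2}\sum_i\varepsilon m\,\mathsf E\|z_i\|^2$. The centered average of the second parts has mean norm at most $2L_m$. Hence
$$
\mathsf E\bigl\|\overline{zz^\top}-\overline{\mathbf{cov}(z)}\bigr\|\le(\varepsilon\,\bar p\,\mathsf E\eta_1)^{1/2}+2L_m .
$$
Let $m\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Lemma 1.** By (2.3), the difference $M-P\,\overline{a^0a^{0\top}}P^\top$ is the average of the independent centered matrices
$$
Pa_i^0\tilde c_i^\top+\tilde c_ia_i^{0\top}P^\top+\tilde c_i\tilde c_i^\top-\sigma^2\mathrm I_{n+d}.
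$$
Their mean square norms are at most $\mathit{const}\,(1+\|a_i^0\|^2)$, so the average is $O_p(m^{-1/2})$ by Chebyshev's inequality. Both claims now follow from (iii) and $RP=0$. ∎

**Proof of Lemma 2.** (a) The constraint in (2.2) says that all corrected rows lie in the range of $P_X$. Let $\Pi$ be the orthogonal projector onto this range. For a given $X$, the smallest cost is
$$
\sum_{i=1}^m\|c_i-\Pi c_i\|^2=m\,(\operatorname{tr}M+d\sigma^2-\operatorname{tr}\Pi M),
$$
so we have to maximize $\operatorname{tr}\Pi M$.

We first maximize over all orthogonal projectors of rank $n$, as in Fan's principle [2]. Let $\lambda_1\ge\dots\ge\lambda_{n+d}$ be the eigenvalues of $M$. In an orthonormal eigenbasis, $\operatorname{tr}\Pi M=\sum_j\lambda_j\Pi_{jj}$, with $0\le\Pi_{jj}\le1$ and $\sum_j\Pi_{jj}=n$. If $\lambda_n>\lambda_{n+1}$, the only maximizer is therefore the projector $\hat\Pi$ onto the first $n$ eigenvectors. As a unique maximizer over a compact set, $\hat\Pi$ is continuous in $M$ on the open set where $\lambda_n>\lambda_{n+1}$.

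The limit $PV_AP^\top$ belongs to this set, since it is positive semidefinite of rank $n$. Its range is that of $P$, so $\hat\Pi P\xrightarrow{\rm P}P$. In particular, the upper $n\times n$ block $U$ of $\hat\Pi P$ tends to $\mathrm I_n$. With probability tending to one, $\hat\Pi PU^{-1}$ is thus a matrix of the form $P_X$ with the same range as $\hat\Pi$. This $X$ is the unique solution $\hat X$, and $\hat P\xrightarrow{\rm P}P$.

The range of $\hat P$ is spanned by eigenvectors of $M$, so
$$
M\hat P=\hat PD
$$
for some $n\times n$ matrix $D$. Comparing upper blocks gives $D\xrightarrow{\rm P}V_AP^\top P$, which is invertible. Multiply the equality by $R$ on the left and by $D^{-1}$ on the right. By (2.3), the result is (2.5) with $H_m=\hat PD^{-1}$.

(b) We have $\hat R\xrightarrow{\rm P}R$ and $\overline{cc^\top}\xrightarrow{\rm P}PV_AP^\top+\sigma^2\mathrm I_{n+d}$. Hence $\hat R\,\overline{cc^\top}\hat R^\top\xrightarrow{\rm P}\sigma^2RR^\top$ and $\overline{aa^\top}\xrightarrow{\rm P}V_A+\sigma^2\mathrm I_n$, which gives both limits. ∎

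**Proof of Lemma 3.** (a) By (i) and (iv), $\bar a\xrightarrow{\rm P}\mu_a$, so $H_m\bar a\xrightarrow{\rm P}h$. From (2.4) and (2.5),
$$
T_m^0=R\bar c-(\hat X-X^0)^\top\bar a=R\bar c-RMh+o_p(m^{-1/2}). \tag{A.2}
$$
Here $R\bar c=\bar e$, and $RMh=\bar y-\sigma^2Rh=\bar y$.

(b) The orthogonal projectors onto the range of $P_X$ and onto its orthogonal complement add up to the identity:
$$
P_X(P_X^\top P_X)^{-1}P_X^\top=\mathrm I_{n+d}-R_X^\top(R_XR_X^\top)^{-1}R_X .
$$
Apply both sides to $c=[a^\top\ b^\top]^\top$ and keep the first $n$ coordinates. This shows that the square bracket in the definition of $s$ equals $(P_X^\top P_X)^{-1}P_X^\top c$. Consequently,
$$
-\hat y_i=\hat Rc_ic_i^\top\hat h,\qquad \hat h:=\hat P(\hat P^\top\hat P)^{-1}\hat V_A^{-1}\bar a\xrightarrow{\rm P}h .
$$
Thus $-\hat y_i=y_i+r_i$, where $r_i=(\hat R-R)c_ic_i^\top\hat h+e_ic_i^\top(\hat h-h)$. Since $\hat R-R=O_p(m^{-1/2})$,
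$$
\overline{\|r\|^2}\le O_p(m^{-1})\,\overline{\|c\|^4}+o_p(1)\,\overline{\|e\|^2\|c\|^2}. \tag{A.3}
$$
By (ii), (iii), and (A.1),
$$
\mathsf E\,\overline{\|c\|^4}\le\mathit{const}\,\Bigl(1+\max_{i\le m}\|a_i^0\|^2\;\overline{\|a^0\|^2}\Bigr)=o(m),\qquad
\mathsf E\,\overline{\|e\|^2\|c\|^2}=O(1).
$$
Hence $\overline{\|r\|^2}=o_p(1)$ and $\overline{\|y\|^2}=O_p(1)$. By the Cauchy–Schwarz inequality,
$$
\bigl\|\overline{\hat y\hat y^\top}-\overline{yy^\top}\bigr\|\le2\Bigl(\overline{\|y\|^2}\;\overline{\|r\|^2}\Bigr)^{1/2}+\overline{\|r\|^2}=o_p(1). \tag{A.4}
$$
∎

**Proof of Theorem 4.** Since $(1-\rho)\det V_A=\det(V_A-\mu_a\mu_a^\top)>0$, we have $\rho<1$. Hence $\Sigma_T$ is positive definite.

Put $t_i=a_i^{0\top}V_A^{-1}\mu_a$ and $f_i=e_i(\tilde c_i^\top h)$. By (2.3) and (3.2),
$$
y_i=t_ie_i+f_i,\qquad e_i-y_i=(1-t_i)e_i-f_i .
$$
The pairs $(e_i,f_i)$ are i.i.d. They are centered, because $\mathsf Ef_i=\sigma^2Rh=0$. Moreover, $\mathbf{cov}(e_i)=\Omega$, $\mathbf{cov}(f_i)=K$, and $\mathsf Ee_if_i^\top=0$ by (v). The numbers $t_i$ satisfy $\bar t\to\rho$ and $\overline{t^2}\to\rho$, so $\overline{(1-t)^2}\to1-\rho$. Therefore
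$$
\overline{\mathbf{cov}(y)}\to\rho\Omega+K,\qquad \overline{\mathbf{cov}(e-y)}\to(1-\rho)\Omega+K=\Sigma_T .
$$

Lemma 8 applies to both $y_i$ and $e_i-y_i$, with $p_i=1+\|a_i^0\|^2$ and $\eta_i=\mathit{const}\,(1+\|\tilde c_i\|^4)$. Combined with Lemma 3(a), it gives $\sqrt m\,T_m^0\xrightarrow{\rm d}N(0,\Sigma_T)$. Combined with (3.1), Lemma 2, and Lemma 3(b), it gives
$$
\hat\Sigma_T\xrightarrow{\rm P}(1-2\rho)\Omega+\rho\Omega+K=\Sigma_T .
$$
So $\hat\Sigma_T$ is positive definite with probability tending to one, and $T_m^2\xrightarrow{\rm d}\chi_d^2$ by Slutsky's lemma. ∎

**Proof of Theorem 6.** Keep the symbols $c_i,M,e_i,y_i$ for the unperturbed model (2.1). The observations are now $c_i'=c_i+m^{-1/2}Jg_i$, where $J=[0\ \ \mathrm I_d]^\top$, so that $RJ=\mathrm I_d$ and $J^\top h=h_b$. All estimators are computed from the $c_i'$, and $M'=\overline{c'c'^\top}-\sigma^2\mathrm I_{n+d}$.

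By (vii), $\mathsf E\|\overline{g\tilde c^\top}\|^2=\mathit{const}\cdot m^{-1}\overline{\|g\|^2}\to0$. Hence $\overline{gc^\top}\xrightarrow{\rm P}V_gP^\top$, and
$$
\sqrt m\,(M'-M)\xrightarrow{\rm P}JV_gP^\top+PV_g^\top J^\top+JGJ^\top .
$$
Thus $M'$ satisfies (2.4), so Lemma 2 and (A.2) hold for the perturbed data. Using $RP=0$ and (3.2), we obtain
$$
\begin{aligned}
\sqrt m\,T_m^0&=\sqrt m\,(\bar e-\bar y)+\bar g-\sqrt m\,R(M'-M)h+o_p(1)\\
&=\sqrt m\,(\bar e-\bar y)+C_T-Gh_b+o_p(1).
\end{aligned}
$$
The limit law is $N(C_T-Gh_b,\Sigma_T)$.

Next, $-\hat y_i=\hat Rc_i'c_i'^\top\hat h=y_i+r_i+r_i'$. Here $r_i$ is given by the same formula as before, so $\overline{\|r\|^2}=o_p(1)$ by (A.3), and $r_i'=\hat R(c_i'c_i'^\top-c_ic_i^\top)\hat h$. We have
$$
\overline{\|r'\|^2}\le O_p(1)\Bigl(m^{-1}\,\overline{\|c\|^2\|g\|^2}+m^{-2}\,\overline{\|g\|^4}\Bigr).
$$
The first term in parentheses has expectation $o(1)$ by (vii). The second is at most
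$$
m^{-3/2}\max_{i\le m}\|g_i\|^2\cdot m^{-1/2}\,\overline{\|g\|^2},
$$
which tends to zero by (vii) and (A.1) with $\beta=3/2$. So (A.4) holds with $r_i+r_i'$ in place of $r_i$, and again $\hat\Sigma_T\xrightarrow{\rm P}\Sigma_T$. Slutsky's lemma completes the proof. ∎

## References

[1] Cheng, C.-L., Kukush, A.G.: A goodness-of-fit test for a polynomial errors-in-variables model. Ukr. Math. J. **56**(4), 527–543 (2004)

[2] Fan, K.: On a theorem of Weyl concerning eigenvalues of linear transformations. I. Proc. Natl. Acad. Sci. USA **35**, 652–655 (1949)

[3] Gleser, L.J.: Estimation in a multivariate "errors in variables" regression model: large sample results. Ann. Stat. **9**(1), 24–44 (1981)

[4] Golub, G.H., Van Loan, C.F.: An analysis of the total least squares problem. SIAM J. Numer. Anal. **17**(6), 883–893 (1980)

[5] Hall, P., Ma, Y.: Testing the suitability of polynomial models in errors-in-variables problems. Ann. Stat. **35**(6), 2620–2638 (2007)

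[6] Kukush, A., Polekha, M.: A goodness-of-fit test for a multivariate errors-in-variables model. Theory Stoch. Process. **12**(3–4), 63–74 (2006)

[7] Kukush, A., Tsaregorodtsev, Ya.: Asymptotic normality of total least squares estimator in a multivariate errors-in-variables model $AX=B$. Mod. Stoch. Theory Appl. **3**(1), 47–57 (2016)

[8] Kukush, A., Tsaregorodtsev, Ya.: Goodness-of-fit test in a multivariate errors-in-variables model $AX=B$. Mod. Stoch. Theory Appl. **3**(4), 287–302 (2016). arXiv:1608.05122

[9] Kukush, A., Van Huffel, S.: Consistency of elementwise-weighted total least squares estimator in a multivariate errors-in-variables model $AX=B$. Metrika **59**(1), 75–97 (2004)

[10] Qiu, J., Chen, H., Chen, S.X.: Errors-in-variables regression with estimated cross-observation covariance matrix: To prewhiten or not? arXiv:2601.01351 (2026)

[11] Raikov, D.A.: On a connection between the central limit law of the theory of probability and the law of large numbers (in Russian). Izv. Akad. Nauk SSSR Ser. Mat. **2**, 323–338 (1938)

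[12] Shklyar, S.V.: Conditions for the consistency of the total least squares estimator in an errors-in-variables linear regression model. Theory Probab. Math. Stat. **83**, 175–190 (2011)

[13] van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press, Cambridge (1998)
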